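# Hardness of Learning Two-Face Polytopes with Polytope Machines, Trees and Nearest Neighbors under Randomized ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

The Convex Polytope Machine (CPM) classifies with a maximum of $K$ affine functions, or with the difference of two such maxima, and treats $K$ as a computational budget. We show that, under the randomized Exponential Time Hypothesis (ETH), no polynomial budget suffices in the worst case. Consider distributions on the unit ball of $\mathbb R^d$ that two faces separate with margin $1/d$. For every $\epsilon>0$, no algorithm running in time $d^{(\log d)^{1-\epsilon}}$ reaches error $0.49$ on all of them if it outputs a single- or double-sided CPM, an oblique decision tree or a nearest-neighbor rule. The output may be as large as the algorithm has time to write. The main tool is a central limit theorem for partitions of space into polyhedra. It applies to vectors that have a small Gaussian component and a concentrated Stein matrix, and its hypotheses depend only polylogarithmically on the numbers of cells and faces.

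## 1 Introduction

Piecewise linear classifiers promise much of the accuracy of kernel methods at nearly the cost of a linear separator. Kantchelian *et al.* [1] motivate their CPM with data that two hyperplanes separate with a large margin. Their training problem is not convex, and they respond in three ways: they provide many faces, they spread the positive instances over these faces with an entropy heuristic, and they combine two polytopes, one around each class. In their experiments, more faces and more iterations lower the error.

This raises a basic question. If two faces separate the data with a margin, can an efficient procedure find a good double-sided CPM when it is allowed as many faces as it likes?

We prove that it cannot, assuming randomized ETH. It cannot even find a classifier noticeably better than a coin flip. The result holds for any training procedure whose output divides space into at most quasi-polynomially many polyhedral cells, each with quasi-polynomially many faces. The time lower bound, $d^{(\log d)^{1-\epsilon}}$ at margin $1/d$, nearly equals the time $d^{O(\log d)}$ in which polynomial threshold functions learn the same data [12].

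The proof builds two classes with the same mean and covariance from an instance of a hard tensor problem. When the instance has a solution, a hidden two-dimensional projection places one class inside a wedge and the other outside it. When it has none, every low-dimensional projection of either class is almost Gaussian. A large polyhedral classifier reads far more than $d$ linear forms, so this alone does not defeat it. We show that each of its cells nevertheless receives almost as much mass from either class as from one common Gaussian. Since the cells form a partition, the two classes must then be spread over them in almost the same way.

Section 2 reviews earlier work and Section 3 states the results. Section 4 constructs the hard distributions, which Section 5 analyzes. The central limit theorem is proved in the appendix.

## 2 Related Work

Megiddo [3] and Blum and Rivest [4] prove that separation by two halfspaces is NP-complete. Alekhnovich *et al.* [5] extend the hardness to learners that output any constant number of faces. Hypergraph coloring bounds [8] raise this number, under a stronger assumption, but leave it below every power of the dimension. The closest result to ours is due to Khot and Saket [6]: unless NP = RP, two faces cannot be weakly learned by any function of a constant number of halfspaces. Ghoshal and Saket [7] obtain the same conclusion for two-term DNFs. We follow [6] in matching moments so that only a solution of the underlying instance can tell the classes apart. Our complexity assumption is stronger than theirs. The lower bounds against arbitrary hypotheses of Klivans and Sherstov [9], Daniely and Vardi [10] and Tiegel [11] become superpolynomial only when the target has a growing number of faces.

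Klivans and Servedio [12] learn two faces with margin $\gamma$ in time $d\,(1/\gamma)^{O(\log(1/\gamma))}$. Diakonikolas *et al.* [17] give a quasi-polynomial lower bound for correlational statistical queries. Gottlieb *et al.* [13] and Patel and Vempala [14] output polytopes, in time exponential in a power of $1/\gamma$ or $d$. Alman *et al.* [15] and Lu [16] give subexponential improper learners that need no margin.

We reduce from optimization over product states, whose hardness is due to Harrow and Montanaro [19], building on Aaronson *et al.* [18]. Barak *et al.* [20] relate this problem to fourth moments of linear forms. That Gaussian polynomials with small contractions are nearly Gaussian is a theorem of Nualart and Peccati [21], and we use the Stein matrix approach of Nourdin and Peccati [22]. Harsha *et al.* [23], Chernozhukov *et al.* [24] and Koike [25] prove central limit theorems for a single polytope. We borrow smoothing and interpolation from this line of work, but its additive errors are too large to sum over many cells.

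Our contributions are 1) a multiplicative, one-sided comparison that can be summed over a partition, 2) a reduction from product states to data separated by two faces, and 3) the resulting lower bound, which allows the output any polynomial size.

## 3 Learning Two-Face Polytopes

Throughout, $C$ and $c$ denote positive absolute constants whose values may change. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\xi\|_p$ for the $L^p$ norm of a random variable.

### 3.1 Problem Setup and Model Space

A distribution on $\mathbb R^d\times\{-1,1\}$ has *two-face margin* $\gamma$ if there are unit vectors $w_1,w_2$ and reals $b_1,b_2$ such that, almost surely,
$$\|x\|\le 1\qquad\text{and}\qquad y\cdot\max_{k=1,2}(w_k\cdot x+b_k)\ge\gamma .$$
As in [1], the negative class lies inside the polytope.

A classifier is *polyhedral of complexity $K$* if it is constant on each cell of a partition of $\mathbb R^d$ into at most $K$ cells, each an intersection of at most $K$ open or closed halfspaces. This covers the following models.

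- A single- or double-sided CPM with $K$ faces per side has complexity at most $2K$. A cell is the set on which a given affine function is the first maximizer, with the zero function serving as the second side of a single-sided CPM.
- A multi-hyperplane machine [2] with $K$ hyperplanes, a Euclidean nearest-neighbor rule with $K$ prototypes, and an oblique decision tree with $K$ leaves have complexity at most $K$.
- Any function of $s$ such classifiers has complexity at most $(2K)^{s}$. The sign of a maxout network of any depth, with $s$ units of $K$ pieces each, has complexity at most $(2K)^{s+1}$.

A *learner* receives independent examples whose coordinates are multiples of $2^{-2d}$. On every input it stops within its time bound and returns a classifier that can be evaluated within the same bound. It *achieves error* $e(d)$ if, for all large $d$ and every such distribution with two-face margin $1/d$, its output has error at most $e(d)$ with probability at least $2/3$.

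### 3.2 Lower Bounds

By the sparsification lemma [26], randomized ETH implies that no bounded-error algorithm decides 3-SAT on $n$ clauses in time $2^{o(n)}$.

**Theorem 1.** *Assume randomized ETH. Let $\alpha>0$ and $1<\beta<2-2\alpha$. No learner that runs in time $2^{(\log d)^\beta}$ and always outputs a polyhedral classifier of complexity at most $\exp\big(2^{(\log d)^\alpha}\big)$ achieves error $\frac12-2^{-(\log d)^\alpha}$.*

The permitted complexity exceeds every quasi-polynomial. It is therefore no restriction on a CPM, tree or nearest-neighbor rule that the learner writes out. Taking $\alpha$ small gives the bound in the abstract. The theorem also has a version about training error.

**Corollary 2.** *Assume randomized ETH and let $0<\epsilon<1$. No randomized polynomial-time algorithm, given any $N$ labeled points with two-face margin $N^{-\epsilon}$, finds with probability $0.9$ a single- or double-sided CPM with at most $N^{1-\epsilon}$ faces and training error at most $0.49$.*

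The exponent cannot be improved to $1$: linear programming reaches zero training error with one face per positive instance.

Our reduction also gives evidence against quasi-polynomial learners. Here QMA(2) is the class of languages with two unentangled quantum proofs, and BPEXP is bounded-error time $2^{n^{O(1)}}$.

**Theorem 3.** *If a learner that runs in quasi-polynomial time and always outputs a polyhedral classifier of quasi-polynomial complexity achieves error $0.49$, then* QMA(2) $\subseteq$ BPEXP.

**Discussion.** These results apply to the training algorithm of [1] with any efficient assignment rule. They are worst-case and asymptotic, so they do not conflict with its performance on natural data. They also depend on the form of the output. Kernel machines and ReLU networks of polynomial width are not covered.

### 3.3 A Central Limit Theorem for Polyhedral Partitions

An integrable random vector $Y\in\mathbb R^d$ has *Stein matrix* $\Gamma$, an integrable random matrix on the same probability space, if
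$$\mathbb E[Y\cdot F(Y)]=\mathbb E\sum_{i,j}\Gamma_{ij}\,\partial_jF_i(Y)$$
for all smooth bounded $F:\mathbb R^d\to\mathbb R^d$ with bounded derivatives. In that case $BY$ has Stein matrix $B\Gamma B^\top$. Adding an independent centered Gaussian to $Y$ adds its covariance to $\Gamma$.

**Theorem 4.** *Let $L$ exceed an absolute constant and put $\lambda=1+L^{-2}$. Let $Y$ have Stein matrix $(1-L^{-2})I+\Delta$, where*
$$\|\theta^\top\Delta\,\theta'\|_{2L}\le L^{-9}\quad\text{for all unit vectors }\theta,\theta' .$$
*Let $X=Y+Z/L$, where $Z\sim N(0,I)$ is independent of $(Y,\Delta)$. Then every intersection $R$ of at most $e^{L/2}$ halfspaces satisfies*
$$\Pr[X\in R]\ \ge\ (1-C/L)\Pr[\lambda Z\in R]-2e^{-L}.\tag{1}$$
*Moreover, every polyhedral classifier $g$ of complexity at most $e^{L/2}$ satisfies*
$$\big|\Pr[g(X)=1]-\Pr[g(\lambda Z)=1]\big|\le C/L.\tag{2}$$

The dimension does not appear, and the cells may be arbitrarily thin. The proof rests on two observations. A polyhedron of Gaussian measure at least $2e^{-L}$ is thin in at most $L$ directions, which the noise $Z/L$ smooths out. In addition, comparing with the slightly inflated Gaussian $\lambda Z$ removes any need to bound the mass near the cell boundaries. The full argument is in the appendix.

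## 4 Tensor-based Hard Distributions

### 4.1 The Source Problem

For a Hermitian matrix $0\preceq M_0\preceq I$ on $\mathbb C^{m_0}\otimes\mathbb C^{m_0}$, let $h_{\rm Sep}(M_0)$ be the maximum of $w^*M_0w$ over unit product vectors $w$. We use two published results.

**Theorem 5** (Harrow and Montanaro [19]).

*(a) Given a 3-CNF with $n$ clauses and an integer $1\le\ell\le n$, one can construct such a matrix $M_0$ in time $2^{\ell\sqrt n(\log n)^{O(1)}}$, with $h_{\rm Sep}(M_0)=1$ if the formula is satisfiable and $h_{\rm Sep}(M_0)\le2^{-\ell}$ otherwise.*

*(b) Every language in* QMA(2) *has a polynomial-time verifier whose acceptance operator $M_0$, on inputs of length $n$, has $h_{\rm Sep}(M_0)\ge1-2^{-n}$ for members and $h_{\rm Sep}(M_0)\le2^{-n}$ for non-members.*

We work with a real version. An *instance* consists of a symmetric matrix $M$ on $\mathbb R^m\otimes\mathbb R^m$ with $\|M\|\le1$, together with a number $\delta\ge1/m$. The two cases are:

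- **Yes:** $\|M(u\otimes v)-u\otimes v\|\le\delta$ for some unit vectors $u,v$.
- **No:** $\|M(u\otimes v)\|\le\delta$ for all unit vectors $u,v$.

To convert $M_0$, identify the Hermitian $m_0\times m_0$ matrices with $\mathbb R^m$, $m=m_0^2$, under the Frobenius norm. Define $M(T)=M_0TM_0$, which is a symmetric contraction of $\mathbb R^m\otimes\mathbb R^m$.

If $w=\xi\otimes\xi'$ has $w^*M_0w\ge1-2^{-\ell}$, then $\|w-M_0w\|^2\le2^{-\ell}$. So $u=\xi\xi^*$ and $v=\xi'\xi'^*$ satisfy $\|M(u\otimes v)-u\otimes v\|\le2\cdot2^{-\ell/2}$. Conversely, for any unit $u,v$, the squares $u^2,v^2$ are positive semidefinite with trace one, so
$$\|M(u\otimes v)\|^2\le\operatorname{tr}\big(M_0^2(u^2\otimes v^2)\big)\le h_{\rm Sep}(M_0).$$
After rounding $M$ to a nearby rational symmetric contraction, and padding with zeros if necessary, we obtain an instance with $\delta=3\cdot2^{-\ell/2}$.

### 4.2 Two Polynomials with the Same Hermite Weights

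Let $h_j$ be the Hermite polynomials, orthonormal under $N(0,1)$. Write $\hat f_j$ for the coefficient of $h_j$ in $f$.

**Lemma 6.** *There are an absolute constant $D$ and two polynomials with algebraic coefficients,*
$$p_y(s,t)=-\tfrac34+\sum_{j=1}^D\big(a^y_jh_j(s)+b^y_jh_j(t)\big),\qquad y=\pm1,$$
*such that $\sigma_j^2=(a_j^y)^2+(b_j^y)^2$ does not depend on $y$ and, for all real $s,t$,*
$$y\cdot\max\{p_y(s,t),\,p_y(-s,-t)\}\ge\tfrac12 .\tag{3}$$

*Proof.* Let $q(s)=1-2s^2+2s^3$. Its Gaussian mean is $-1$, and
$$\max\{q(s),q(-s)\}=1-2s^2+2|s|^3\ge 19/27.$$

For positive integers $k,n$, let $\varrho(t)$ be $(1+kt/n)^{2n}$ divided by its Gaussian mean. Set
$$r(t)=\tfrac1{32}(1+t^4)+\tfrac18\varrho(t).$$
Then $r\ge0$ and $r$ has mean $1/4$. By dominated convergence, $\hat\varrho_j\to(2k)^j/\sqrt{j!}$ as $n\to\infty$. Choosing $k$ and then $n$ large therefore makes $\hat r_1,\hat r_2,\hat r_3$ as large as we wish.

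Obtain $\tilde r$ from $r$ by replacing $\hat r_j$ with $(\hat r_j^2+\hat q_j^2)^{1/2}$ for $j=1,2,3$. Each change is at most $\hat q_j^2/(2\hat r_j)$. Fix $k,n$ large enough that $|\tilde r-r|\le\frac1{32}(1+t^4)$ everywhere. Then $\tilde r\ge0$, and
$$p_{+1}(s,t)=q(s)+r(t),\qquad p_{-1}(s,t)=-\tfrac12-\tilde r(t)$$
have all the stated properties. ∎

### 4.3 The Distribution

Fix an instance $(M,\delta)$ and put $L=\delta^{-1/(D+10)}$. Call $H=(\mathbb R^m)^{\otimes2D}$ a *register*. We regard its factors as $D$ left slots followed by $D$ right slots.

For $j\le D$, define an operator $A_j$ on $H^{\otimes j}$ as follows. For each pair $i<k\le j$, apply $M$ to left slot $k$ of register $i$ and right slot $i$ of register $k$. Leave all other slots unchanged. These pairs of slots are disjoint, so $A_j$ is a symmetric contraction.

For $G\in H$, define the symmetric Hermite tensors $\mathsf h_j(G)\in H^{\otimes j}$ by
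$$\exp\big(z\cdot G-\|z\|^2/2\big)=\sum_{j\ge0}\langle \mathsf h_j(G),z^{\otimes j}\rangle/\sqrt{j!}\,.$$
For unit $z$, this gives $\langle\mathsf h_j(G),z^{\otimes j}\rangle=h_j(z\cdot G)$. When $G$ is standard Gaussian, the tensors $\mathsf h_j(G)$ with $j\ge1$ are centered and mutually uncorrelated. The covariance of $\mathsf h_j(G)$ is the projection $\Pi_j$ onto symmetric tensors.

The examples lie in $\mathbb R^d=\bigoplus_{j=1}^DH^{\otimes j}$, so $1/\delta\le d\le m^{O(1)}$.

> **Algorithm 1** Drawing one example from $\mathcal D_M$.
>
> 1. Draw $y\in\{-1,1\}$ uniformly.
> 2. Draw independent standard Gaussians $G_1,G_2\in H$ and $Z_0\in\mathbb R^d$.
> 3. For $j=1,\dots,D$, set $U^{(j)}\leftarrow A_j\big(a^y_j\,\mathsf h_j(G_1)+b^y_j\,\mathsf h_j(G_2)\big)$.
> 4. Set $U\leftarrow(U^{(1)},\dots,U^{(D)})$ and $V\leftarrow U+L^{-1/2}Z_0$.
> 5. Return $(x,y)$ with $x=d^{-3/4}V$.

**Proposition 7.** *There is an absolute constant $c_0>0$ such that the following holds for all sufficiently small $\delta$.*

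*(i) In the Yes case, there are unit vectors $w_1,w_2$ and a real $b$ such that, with probability at least $1-\exp(-\delta^{-c_0})$ under $\mathcal D_M$,*
$$\|x\|\le1/2\qquad\text{and}\qquad y\cdot\max_k(w_k\cdot x+b)\ge2/d.$$

*(ii) In the No case, every polyhedral classifier of complexity at most $\exp(\delta^{-c_0})$ has error at least $1/2-\delta^{c_0}$ under $\mathcal D_M$.*

## 5 Analysis

We use three standard facts about polynomials of a standard Gaussian vector $G$ [22, Chapter 2].

**(F1) Hypercontractivity.** If $\xi$ has degree at most $k$, then $\|\xi\|_p\le p^{k/2}\|\xi\|_2$ for $p\ge2$. Consequently $\Pr[|\xi|>t\|\xi\|_2]\le\exp(-c_kt^{2/k})$ for all $t\ge t_k$.

**(F2) Integration by parts.** If $\xi$ is a combination of Hermite polynomials of total degree exactly $j\ge1$, then $\mathbb E[\xi F]=\frac1j\mathbb E[\nabla\xi\cdot\nabla F]$ for smooth $F$ with polynomially growing derivatives.

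**(F3) Product formula.** For symmetric tensors $T,T'$ of orders $j,k$,
$$\nabla\langle T,\mathsf h_j(G)\rangle\cdot\nabla\langle T',\mathsf h_k(G)\rangle=\sum_{r=1}^{\min(j,k)}c_{jkr}\,\langle T\otimes_rT',\mathsf h_{j+k-2r}(G)\rangle .$$
Here $\otimes_r$ contracts $r$ indices, and $c_{jkr}$ depends only on $j,k,r$.

By Lemma 6, conditionally on either label, $U$ has mean zero and the same covariance,
$$\Sigma_0=\bigoplus_{j}\sigma_j^2A_j\Pi_jA_j\preceq CI .$$

### 5.1 Proof of Proposition 7(i)

Let $u,v$ witness the Yes case and put $z=u^{\otimes D}\otimes v^{\otimes D}$. Applying the copies of $M$ one at a time gives $\|A_jz^{\otimes j}-z^{\otimes j}\|\le\binom j2\delta$.

Let $W_\pm=((\pm z)^{\otimes j})_{j=1}^D$, which has norm $\sqrt D$. Condition on $y$. Since $A_j$ is symmetric,
$$W_\pm\cdot V-\tfrac34=p_y(\pm z\cdot G_1,\ \pm z\cdot G_2)+\xi_\pm .$$
Here $\xi_\pm$ is a polynomial of degree at most $D$ in $(G_1,G_2,Z_0)$, with $\|\xi_\pm\|_2\le C(\delta+L^{-1/2})\le CL^{-1/2}$. By (F1), both $|\xi_+|$ and $|\xi_-|$ are at most $1/4$, except with probability $2\exp(-cL^{1/D})$. When this holds, (3) gives
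$$y\cdot\max_\pm\big(W_\pm\cdot V-\tfrac34\big)\ge\tfrac14 .$$

Each coordinate of $V$ has bounded fourth moment by (F1). So $\|V\|^2$ has $L^2$ norm at most $Cd$, and another use of (F1) gives $\|V\|\le d^{3/4}/2$, except with probability $\exp(-cd^{1/(2D)})$.

Take the faces $W_\pm/\sqrt D$ with bias $b=-\frac34d^{-3/4}/\sqrt D$. The margin is at least $d^{-3/4}/(4\sqrt D)\ge2/d$. ∎

### 5.2 Proof of Proposition 7(ii)

**All flattenings are small.** Split the $j$ registers of $H^{\otimes j}$ into two nonempty groups, and let $\phi,\phi'$ be unit tensors on these groups. Some copy of $M$ in $A_j$ has one slot in each group; say its left slot belongs to $\phi$. Expand $\phi=\sum_i\phi_i\otimes e_i$ and $\phi'=\sum_k\phi'_k\otimes e'_k$, where $\phi_i,\phi'_k$ lie in those two slots and $e_i,e'_k$ are orthonormal bases for the remaining slots. The other factors of $A_j$ are contractions, so
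$$\|A_j(\phi\otimes\phi')\|^2\le\sum_{i,k}\|M(\phi_i\otimes\phi'_k)\|^2\le\delta^2 .$$

Thus $|\langle A_j\theta,\phi\otimes\phi'\rangle|\le\delta$ whenever $\|\theta\|\le1$. This holds for every split, and $\Pi_j$ is an average of permutations of the registers. So $T=\Pi_jA_j\theta$ has norm at most $1$, and it has operator norm at most $\delta$ when viewed as a matrix across any split.

Let $T,T'$ be two such tensors, of orders $j,k$. Their contraction is a product of two such matrices, so
$$\|T\otimes_rT'\|\le\delta\qquad\text{for }1\le r\le\min(j,k),\text{ unless }r=j=k.\tag{4}$$

**The Stein matrix is concentrated.** Condition on $y$, and let $j(i)$ be the block that contains coordinate $i$ of $U$. By (F2), with gradients taken in $(G_1,G_2)$, the matrix
$$\Gamma_{ii'}=\nabla U_i\cdot\nabla U_{i'}/j(i)$$
is a Stein matrix for $U$, and $\mathbb E\Gamma=\Sigma_0$.

For unit $\theta,\theta'$, the variable $\theta^\top\Gamma\theta'$ is a combination, with bounded coefficients, of at most $2D^2$ expressions as in (F3). Their tensors are $\Pi_jA_j\theta^{(j)}$ and $\Pi_kA_k\theta'^{(k)}$. The terms with $r=j=k$ are constant. By (4), every other term is centered and has $L^2$ norm at most $C\delta$. The degree is at most $2D-2$, so (F1) gives
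$$\|\theta^\top(\Gamma-\Sigma_0)\theta'\|_{2L}\le C\delta L^{D-1}.\tag{5}$$

**Both classes resemble the same Gaussian.** Let $\Sigma=\Sigma_0+L^{-1}I$, so that $L^{-1}I\preceq\Sigma\preceq CI$. For large $L$ we have $L^{-1}\Sigma^{-1}\succeq L^{-2}I$. Hence, given $y$, the vector $\Sigma^{-1/2}V$ is distributed as $Y+Z/L$, where $Y$ is the sum of $\Sigma^{-1/2}U$ and an independent Gaussian with covariance $L^{-1}\Sigma^{-1}-L^{-2}I$.

This $Y$ has Stein matrix $(1-L^{-2})I+\Delta$, with $\Delta=\Sigma^{-1/2}(\Gamma-\Sigma_0)\Sigma^{-1/2}$. By (5),
$$\|\theta^\top\Delta\,\theta'\|_{2L}\le C\delta L^{D}=CL^{-10}\le L^{-9}.$$

The map $x\mapsto\Sigma^{-1/2}d^{3/4}x$ does not depend on $y$ and preserves polyhedral complexity. Applying (2) to each class, every classifier $g$ of complexity at most $e^{L/2}$ satisfies
$$\big|\Pr[g(x)=1\mid y=1]-\Pr[g(x)=1\mid y=-1]\big|\le C/L .$$
The labels are uniform, so the error of $g$ is at least $1/2-C/L$. ∎

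### 5.3 From Learners to Decision Procedures

Consider a family of instances with $\delta\to0$. Suppose that a learner has running time $T$, outputs classifiers of complexity at most $K$, and achieves error $1/2-\eta$, where
$$\log T+\log K+1/\eta=\delta^{-o(1)}.\tag{6}$$
We show that the Yes and No cases can then be distinguished in randomized time $\operatorname{poly}(d,T,1/\eta)$.

Run Algorithm 1 in finite precision. In time $\operatorname{poly}(d)$ this yields a point $\tilde x$ on the required grid, which can be coupled with $x$ so that $\|\tilde x-x\|\le2^{-d}$ except with probability $2^{-d}$. Run the learner on these examples. Estimate the error of its output to within $\eta/4$ on $O(\eta^{-2})$ fresh examples, and accept if the estimate is at most $1/2-\eta/2$.

In the Yes case, the law of $(\tilde x,y)$ is within total variation distance $\exp(-\delta^{-c_0})+2^{-d}$ of a grid distribution with two-face margin $1/d$. By (6) and $d\ge1/\delta$, this distance is $o(\eta/T)$. So with probability $2/3-o(1)$, the output has error at most $1/2-\eta+o(\eta)$.

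In the No case, the output is defined by at most $K^2$ hyperplanes. A fresh $x$ contains independent Gaussian noise of standard deviation at least $d^{-2}$ in every direction. It therefore lies within $2^{-d}$ of one of these hyperplanes with probability at most $K^2d^22^{-d}=o(\eta)$. By Proposition 7(ii), the error on $(\tilde x,y)$ is at least $1/2-o(\eta)$.

The test thus separates the two cases, and a constant number of repetitions gives bounded error.

*Proof of Theorem 1.* Since $\beta<2-2\alpha$, there is $a>0$ with $\alpha(\frac12+a)<a$ and $\beta(\frac12+a)<1$. Apply Theorem 5(a) with $\ell=\lceil n^a\rceil$. Then $\log d\le n^{1/2+a}(\log n)^{O(1)}$, so $(\log d)^\alpha=o(\ell)$ and $(\log d)^\beta=o(n)$. Condition (6) holds, and the procedure decides 3-SAT in randomized time $2^{o(n)}$. ∎

*Proof of Corollary 2.* Run the supposed algorithm on $N=\lceil d^{2/\epsilon}\rceil$ examples, so that $1/d\ge N^{-\epsilon}$. Stop it at its time bound, and replace any invalid output with a constant classifier. The labels that a CPM with $K\le N^{1-\epsilon}\le N/d^2$ faces per side gives to $2N$ points are determined by the signs of at most $2NK^2$ linear forms in at most $2K(d+1)$ parameters. There are at most $\exp(O(Kd\log N))=e^{o(N)}$ such sign patterns. By the Vapnik–Chervonenkis bound, training and true errors differ by $o(1)$ with probability $1-o(1)$. We obtain a polynomial-time learner that achieves error $0.495$, contradicting Theorem 1. ∎

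*Proof of Theorem 3.* Simulating the verifier of Theorem 5(b) gives $M_0$, to the required accuracy, in time $2^{n^{O(1)}}$. Here $\delta=3\cdot2^{-n/2}$, while $\log d$, $\log T$ and $\log K$ are polynomial in $n$. Condition (6) holds, and the procedure runs in time $2^{n^{O(1)}}$. ∎

## 6 Conclusion

Under randomized ETH, extra faces, efficient assignment heuristics and a second polytope cannot give the CPM a polynomial-time worst-case guarantee, even when two faces separate the data with margin $1/d$. The same obstruction applies to oblique decision trees and nearest-neighbor rules, because none of these models can exploit the difference between our two classes unless the hidden product vector exists. We do not settle whether two faces can be learned in polynomial time when the output is unrestricted.

## Appendix: Proof of Theorem 4

Let $\rho=\Pr[\lambda Z\in R]$. We may assume $\rho\ge2e^{-L}$, since otherwise (1) is trivial. Both $X$ and $Z$ have densities, so we may take $R$ to be closed.

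Put $\bar z=\mathbb E[Z\mid\lambda Z\in R]$ and $x_0=\lambda\bar z$. Jensen's inequality gives
$$e^{\|\bar z\|^2}\le\mathbb E[e^{\bar z\cdot Z}\mid\lambda Z\in R]\le e^{\|\bar z\|^2/2}/\rho,$$
so $\|\bar z\|^2\le2L$. The point $x_0$ is the mean of a density on $R$, so it lies strictly inside every defining halfspace. We can therefore write
$$R=\{x:\nu_k\cdot(x-x_0)\le1,\ k=1,\dots,K\},\qquad K\le e^{L/2}.$$

**Step 1: there are few thin directions.** Select normals $\nu_k$ one at a time, as long as some normal lies at distance more than $6$ from the span of those already selected. Let $E$ be the final span and $r$ its dimension. We claim that $r\le L$.

Suppose $r\ge1$, and consider the slacks $1-\nu_k\cdot(\lambda Z-x_0)$ of the $r$ selected faces. Given $\lambda Z\in R$, they are nonnegative and each has mean $1$. By Markov's inequality, with unconditional probability at least $\rho/2$, the vector of slacks lies in the simplex $\{s\ge0:\sum_is_i\le2r\}$. This simplex has volume $(2r)^r/r!\le(2e)^r$.

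The vector of slacks is Gaussian. By Gram–Schmidt, its covariance has determinant at least $36^r$, so its density is at most $(6\sqrt{2\pi})^{-r}$. Hence
$$e^{-L}\le\rho/2\le\big(2e/(6\sqrt{2\pi})\big)^r\le e^{-r},$$
which proves the claim.

Let $e_1,\dots,e_r$ be an orthonormal basis of $E$, let $P$ be the projection onto $E$, and put $Q=I-P$. By construction, the vectors $\omega_k=Q\nu_k/6$ have norm at most $1$.

**Step 2: shrinking the cell compensates for the inflation.** Let
$$R'=\{x:\nu_k\cdot(x-x_0)\le1/\lambda\ \text{ for all }k\}=\lambda^{-1}R+s,\qquad s=(\lambda-1)\bar z .$$
A change of variables and Jensen's inequality give
$$\Pr[Z\in R']=\rho\,e^{-\|s\|^2/2}\,\mathbb E[e^{-s\cdot Z}\mid\lambda Z\in R]\ \ge\ \rho\,e^{-(\lambda^2-1)\|\bar z\|^2/2}\ \ge\ (1-3/L)\rho .$$

**Step 3: a smooth indicator.** Put $\varepsilon=(1-1/\lambda)/2\ge L^{-2}/4$ and $\kappa=L/\varepsilon\le4L^3$. Define
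$$\varphi_k(x)=\exp\big(\kappa(\nu_k\cdot(x-x_0)-1+\varepsilon)\big),\qquad\Phi=\sum_k\varphi_k,\qquad f=e^{-\Phi}.$$
The function $f$ takes values in $(0,1]$ and has bounded derivatives of every order. On $R'$ we have $\Phi\le Ke^{-L}\le1/L$. Outside $R$ we have $\Phi\ge e^L$. Therefore
$$\mathbb Ef(Z)\ge(1-4/L)\rho\ge e^{-L},\qquad\Pr[X\in R]\ge\mathbb Ef(X)-e^{-L}.\tag{7}$$

**Step 4: interpolation.** Let $Z'\sim N(0,(1-L^{-2})I)$ be independent of everything else, and set
$$X_t=\sqrt t\,Y+\sqrt{1-t}\,Z'+Z/L,\qquad\psi(t)=\mathbb Ef(X_t).$$
Then $\psi$ is positive and continuous, with $\psi(0)=\mathbb Ef(Z)$ and $\psi(1)=\mathbb Ef(X)$. The Stein identities for $Y$ and $Z'$ give, for $0<t<1$,
$$\psi'(t)=\tfrac12\mathbb E\langle\Delta,\nabla^2f(X_t)\rangle .$$

Split the Hessian into four blocks using $I=P+Q$. Put $\zeta_i=e_i\cdot Z$. Conditionally on $(Y,\Delta,Z')$, Gaussian integration by parts removes the derivatives along $E$:
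$$\mathbb E_Z[\partial_{e_i}\partial_{e_j}f]=L^2\,\mathbb E_Z[(\zeta_i\zeta_j-\mathbf 1_{i=j})f],\qquad\mathbb E_Z[\partial_{e_i}Q\nabla f]=L\,\mathbb E_Z[\zeta_i\,Q\nabla f].$$
Here and below, functions are evaluated at $X_t$. The remaining derivatives are
$$Q\nabla f=-6\kappa f\sum_k\varphi_k\omega_k,\qquad Q\nabla^2f\,Q=36\kappa^2f\Big(\sum_{k,l}\varphi_k\varphi_l\,\omega_k\omega_l^\top-\sum_k\varphi_k\,\omega_k\omega_k^\top\Big).$$

Let $S=\sum_i|\zeta_i|$. Let $\Lambda$ be the maximum of $|\theta^\top\Delta\,\theta'|$ as $\theta,\theta'$ range over the vectors $e_i$ and $\omega_k$. Adding the four blocks gives
$$|\psi'(t)|\le\tfrac12\,\mathbb E\Big[\Lambda f\Big(L^2(S^2+r)+12L\kappa S\Phi+36\kappa^2(\Phi^2+\Phi)\Big)\Big].$$
Now use $r\le L$, $\kappa\le4L^3$, $2L\kappa S\Phi\le L^2S^2+\kappa^2\Phi^2$ and $\Phi^2e^{-\Phi/L}\le L^2$, followed by Hölder's inequality:
$$|\psi'(t)|\le C\,\mathbb E\big[\Lambda\,(L^2S^2+L^8)\,f^{1-1/L}\big]\le C\,\|\Lambda\|_{2L}\,\|L^2S^2+L^8\|_{2L}\;\psi(t)^{1-1/L}.$$

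The maximum defining $\Lambda$ has at most $(r+K)^2\le e^{2L}$ terms, so $\|\Lambda\|_{2L}\le eL^{-9}$. Also $\|S^2\|_{2L}=\|S\|_{4L}^2\le4Lr^2\le4L^3$. Thus $|\psi'|\le(C/L)\psi^{1-1/L}$, which says that $|(\psi^{1/L})'|\le C/L^2$.

By (7), $\psi(0)^{1/L}\ge1/e$. It follows that
$$\psi(1)\ge\psi(0)\,(1-eC/L^2)^L\ge(1-eC/L)\,\psi(0).$$
Together with (7), this proves (1).

**Step 5: summing over the cells.** Sum (1) over the cells on which $g=1$. There are at most $e^{L/2}$ of them, so
$$\Pr[g(X)=1]\ge\Pr[g(\lambda Z)=1]-C/L-2e^{-L/2}.$$
Summing over the cells on which $g=-1$ gives the corresponding upper bound. This proves (2). ∎
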